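\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\col}{\operatorname{col}}

\title{Overfitting in Cox regression up to and inside its phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The replica theory of Coolen, Barrett, Paga and Perez-Vicente describes Cox regression with $N$ uncensored samples and $p$ Gaussian covariates at a fixed ratio $\zeta=p/N<1$, and predicts a phase transition at $\zeta=1$. We extend this theory rigorously through the transition. The estimator exists with probability $\Phi((N-p-\log N)/\sqrt{\log N})+o(1)$. Below this window the replica symmetric equations are asymptotically exact once $p$ is replaced by $p+\log N$. Inside it they remain exact with an additional Gaussian shift of order $\sqrt{\log N}$, which gives explicit limit laws for order parameters that no longer self-average. We also solve the equations to leading order as $\zeta\to1$. The noise diverges as $\sqrt{2|\log(1-\zeta)|}/(1-\zeta)$, not at the logarithmic rate proposed originally, and the inflation of the regression coefficients turns out to depend on the strength of the true associations.
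\end{abstract}

\tableofcontents

\section{Introduction}

In survival analysis one records $p$ covariates for each of $N$ individuals, together with the time at which each individual experiences some event, and asks how the former affect the latter. The standard tool is the proportional hazards model of Cox \cite{Cox}, with Breslow's estimator \cite{Breslow} for the base hazard rate. When $p$ is comparable to $N$ this procedure overfits. The regression coefficients come out inflated and noisy, and the base hazard rate is deformed.

Coolen, Barrett, Paga and Perez-Vicente \cite{CBPP} used the replica method to derive replica symmetric (RS) equations for these effects, for $N\to\infty$ at fixed $\zeta=p/N<1$. They found a phase transition at $\zeta=1$, and proposed that the signal and noise amplitudes $w$ and $v$ of the estimator grow there at most as $|\log(1-\zeta)|$. A variational approximation suggested further that the inflation factor is independent of the true association strength $S$. The replica analysis has since been extended to regularised regression \cite{SC,MC} and to censoring \cite{MMC}. Zhang, Zhou and Ye \cite{ZZY} used the convex Gaussian min-max theorem \cite{Gordon,TOH} to characterise the existence threshold on the scale $p/N$ and, under a convergence assumption on an auxiliary process, the estimation error at fixed $\zeta$. Massa \cite{Massa} proved RS equations for a ridge-penalised model with a fixed number of hazard parameters. Logistic regression is treated in \cite{CS,SuC}. All these studies keep $p/N$ fixed.

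The transition itself lies in the regime $N-p=o(N)$, which is our subject. What is known there concerns existence in the absence of signal. For $S=0$ the question is whether a random ordering can be induced by a linear score. The answer involves Stirling numbers and changes at $N-p\approx\log N$ \cite{Cover,KVZ,GKT}. We know of no earlier description of the estimator in this regime.

There are three obstacles. First, all order parameters diverge, at rates that must be found. Second, the base hazard rate is a function, and its own overfitting uses up about $\log N$ degrees of freedom, which the RS equations do not see. Third, the transition has width $\sqrt{\log N}$, and on this scale the order parameters stay random, so concentration arguments cannot identify them.

We proceed in stages. We first write the regression as a problem about a random subspace and a family of convex cones. We then show that the estimator solves the auxiliary problem of Gordon \cite{Gordon} for a vector of cavity fields that is nearly Gaussian. For this we use the Kac--Rice formula, which was applied to convex empirical risks in \cite{AMS}; the computation is in the spirit of local kinematic formulae \cite{Glasauer}. Next we solve the auxiliary problem deterministically near the transition, which is the core of the paper. Finally we obtain the law of the one remaining random quantity from conic integral geometry, following the ideas of \cite{ALMT,MT,GNP}. Our contribution is the regime $N-p=o(N)$. We include a proof at fixed $\zeta$ because we need it to connect that regime to the RS equations. Technical arguments are collected in appendices.

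\section{Overfitting in the Cox model}

\subsection{Definitions}

We use the setting of \cite{CBPP}. The samples $(z_i,t_i)$ are independent and uncensored, with $z_i\sim N(0,I_p)$. Given $z_i$, the time $t_i$ has hazard rate $\lambda_0(t)\exp(\beta^\star\!\cdot z_i/\sqrt p)$. The number $S=|\beta^\star|/\sqrt p>0$ is fixed. The function $\lambda_0$ is continuous and positive on $(0,\infty)$, and $\Lambda_0(t)=\int_0^t\lambda_0$ is finite, with $\Lambda_0(\infty)=\infty$. Correlated Gaussian covariates reduce to this case by a linear map.

We label the samples so that $t_1<\dots<t_N$. With $\xi_i(\beta)=\beta\cdot z_i/\sqrt p$, minus the log partial likelihood is $L(\xi(\beta))$, where
\begin{equation}
L(\xi)=\sum_{i=1}^N\Big[\log\sum_{j\ge i}\rme^{\xi_j}-\xi_i\Big].
\end{equation}
Let $\A$ be the event that $L(\xi(\beta))$ has a unique minimiser $\hat\beta$, and let $\hat J$ be the minimum. On $\A$ we study
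\begin{equation}
\hat w=\frac{\hat\beta\cdot\beta^\star}{\sqrt p\,|\beta^\star|},\quad
\hat v^2=\frac{|\hat\beta|^2}{p}-\hat w^2,\quad
\hat\Lambda(t)=\sum_{t_i\le t}\frac1{\sum_{j\ge i}\rme^{\xi_j(\hat\beta)}},\quad
\hat E=\frac{\hat J-L(\xi(\beta^\star))}{N}.
\end{equation}
Thus $\hat w/S$ is the inflation factor, $\hat v$ the noise amplitude, and $\hat\Lambda$ Breslow's estimator. The quantity $\hat E$ is the overfitting measure of \cite{CBPP}, written with the partial likelihood.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_j$ for the $j$-norm, $x_\pm=\max(\pm x,0)$, and $\av{\cdots}$ for averages. The standard normal distribution function is $\Phi$, and $\gamma_N$ is the standard Gaussian law or density on $\R^N$. Constants $C,c>0$ may change from line to line.

\subsection{The replica symmetric equations}

Let $Y$ be standard normal, and let $T$ have hazard rate $\lambda_0(t)\rme^{SY}$ given $Y$. Let $F$ be the distribution function of $T$, put $U=F(T)$, and let $Z$ be an independent standard normal variable. The RS equations \cite[Section 4.1]{CBPP} for $(v,\tu,w,\Lambda)$ are
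\begin{equation}\label{RS}
\zeta v^2=\av{(\tu^2-W)^2},\quad
\zeta=\Big\langle\frac{W}{1+W}\Big\rangle,\quad
\av{YW}=0,\quad
\frac{F'(t)}{\Lambda'(t)}=\Big\langle\frac{\one_{T>t}\,W}{\tu^2\Lambda(T)}\Big\rangle,
\end{equation}
where $W$ is Lambert's function evaluated at $\tu^2\rme^{\tu^2+wY+vZ}\Lambda(T)$. We call a solution \emph{admissible} if $v,\tu>0$ and $\Lambda(t)=\rme^{H(F(t))}$, with $H$ integrable and $C^1$ on $(0,1)$, $H'>0$ and $H(0+)=-\infty$. The predicted overfitting measure is $E=\av{\log[\lambda_0(T)/\Lambda'(T)]}$.

\subsection{The RS theory up to the phase transition}

The distance to the transition will be measured by
\begin{equation}
\alpha_N=\frac{N-p-\log N}{\sqrt{\log N}}.
\end{equation}

\begin{theorem}\label{T1}
For each $\zeta\in(0,1)$ the equations \eqref{RS} have exactly one admissible solution $v(\zeta)$, $\tu(\zeta)$, $w(\zeta)$, $\Lambda(\cdot\,;\zeta)$. Let $N\to\infty$ with $\liminf p/N>0$ and $\alpha_N\to\alpha\in[-\infty,\infty]$.

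(a) $\Prob(\A)\to\Phi(\alpha)$.

(b) If $\alpha=\infty$, put $\zeta_N=(p+\log N)/N$. Then for every $t>0$, in probability,
\begin{equation}\label{main}
\frac{\hat v}{v(\zeta_N)}\to1,\quad
\frac{\hat w-w(\zeta_N)}{\tu(\zeta_N)}\to0,\quad
\frac{\log\hat\Lambda(t)-\log\Lambda(t;\zeta_N)}{\tu(\zeta_N)}\to0,\quad
\hat E-E(\zeta_N)\to0.
\end{equation}

(c) If $\alpha$ is finite, there are random variables $Z_N$ whose law given $\A$ converges to that of $Z$ given $Z<\alpha$, such that \eqref{main} holds conditionally on $\A$ with
\[
\zeta_N=\big(p+\log N+Z_N\sqrt{\log N}\,\big)/N .
\]
\end{theorem}

The next result makes these statements explicit near the transition.

\begin{theorem}\label{T2}
(a) There is exactly one pair $(H_*,\omega_*)$, with $\omega_*\in\R$ and $H_*$ increasing, $C^1$ and square integrable on $(0,1)$, for which $\Psi_*=H_*(U)+\omega_*Y$ obeys
\begin{equation}\label{crit}
\av{\Psi_*}=\av{Y\Psi_*}=0,\qquad H_*'(u)\,\av{\Psi_*\one_{U>u}}=1\quad(0<u<1).
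\end{equation}

(b) As $\epsilon=1-\zeta\downarrow0$, for every $t>0$,
\begin{equation}\label{scaling}
v\sim\frac{\sqrt{2\log(1/\epsilon)}}{\epsilon},\quad
\tu^2\sim\frac{2\log(1/\epsilon)}{\epsilon},\quad
\frac w{\tu}\to\omega_*,\quad
\frac{\log\Lambda(t)}{\tu}\to H_*(F(t)),\quad
E+\log\tu\to e_*,
\end{equation}
where $e_*=1-\av{\log[H_*'(U)F'(T)/\lambda_0(T)]}$.

(c) The critical slope $\kappa_*(S)=\omega_*/S$ lies in $[\sqrt6/\pi,1]$, and
\[
\lim_{S\to0}\kappa_*=\int_\R\frac{\Phi'(x)^2}{1-\Phi(x)}\,\rmd x\ \ge\ \sqrt{\frac2\pi}\ >\ \frac{\sqrt6}\pi=\lim_{S\to\infty}\kappa_* .
\]
\end{theorem}

Equations \eqref{crit} are the stationarity conditions of $\frac12\av{(H(U)+\omega Y)^2}-\int_0^1\log H'$. So at the transition Cox regression behaves like a Gaussian linear regression with a freely fitted transformation of the response, a nonparametric form of the Box--Cox model \cite{BoxCox}.

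\section{Asymptotic analysis of the Cox estimator}

\subsection{Conversion to a problem on cones}

Put $y_i=\beta^\star\!\cdot z_i/|\beta^\star|$, $n=p-1$ and $k=N-n$. Splitting $\beta/\sqrt p$ into components along and orthogonal to $\beta^\star$ gives $\xi(\beta)=wy+G\beta_\perp$. Here $G$ is an $N\times n$ standard Gaussian matrix, independent of the pairs $(y_i,t_i)$, and $\hat v=|\hat\beta_\perp|$.

The law of these pairs does not depend on $p$. We draw them, before ordering, from one infinite sequence, and we condition on that sequence throughout. Unconditional statements follow by dominated convergence. Almost surely the empirical law of $(i/N,y_i)$ converges to that of $(U,Y)$, the empirical means of $y_i^2$, $y_i^4$ and $\rme^{Sy_i}$ converge, and the empirical distribution function of the $t_i$ converges to $F$.

Let $\M$ be the cone of non-increasing vectors in $\R^N$. For large $N$,
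\begin{equation}\label{sep}
|m+wy|_1\ge c\,|w|N\qquad(m\in\M,\ w\in\R).
\end{equation}
Otherwise Helly's selection theorem would make $Y$ a function of $U$, whereas $(U,Y)$ has a density. In particular $y$ is not monotone.

The function $L$ is smooth and convex, and its Hessian has kernel $\R\one$. It lies between $L_\infty(\xi)=\sum_i(\max_{j\ge i}\xi_j-\xi_i)$ and $L_\infty(\xi)+\log N!$, and $L_\infty$ vanishes exactly on $\M$. Hence
\begin{equation}
f(\xi)=\min_wL(\xi+wy)
\end{equation}
is smooth and convex, with infimum $0$, Hessian kernel $\operatorname{span}(\one,y)$, and recession cone $C_0=\M+\R y$. For $0<J<f(0)$ we define
\[
C_J=C_0\cup\{c\,\xi:\ c>0,\ f(\xi)\le J\}.
\]
This is a closed convex cone \cite[Theorem 9.6]{Rock}. Neither $C_0$ nor $C_J$ is a subspace, since both contain $\M$ and lie in the half-space $\nabla f(0)\cdot\xi\le0$. Almost surely
\begin{equation}\label{events}
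\A=\{\col G\cap C_0=\{0\}\},\qquad \A\cap\{\hat J>J\}=\{\col G\cap C_J=\{0\}\}.
\end{equation}

We need a few identities, valid for any $\xi$. Put $\Sigma_i=\sum_{j\ge i}\rme^{\xi_j}$ and
\[
h_i=\log\sum_{j\le i}\Sigma_j^{-1},\quad x=\xi+h,\quad s_i=\rme^{x_i}-1,\quad Q_i=\sum_{j>i}s_j,\quad\Delta_i=h_{i+1}-h_i.
\]
At the estimator, $h_i=\log\hat\Lambda(t_i)$. Differentiation gives $\nabla L(\xi)=s$, so $Q_0=0$. Exchanging sums gives $Q_i=\rme^{h_i}\Sigma_{i+1}>0$ and $1+Q_i=\rme^{h_{i+1}}\Sigma_{i+1}$ for $1\le i<N$. Therefore
\begin{equation}\label{ident}
\Delta_i=\log(1+1/Q_i),\qquad h\cdot s=\sum_{i<N}Q_i\Delta_i\le N,\qquad
L(\xi)=\sum_i(s_i-x_i)+\sum_{i<N}\log(1+Q_i).
\end{equation}
Since $Q_i>0$, the gradient of $f$ never vanishes, and it lies in the polar cone of $C_0$.

\subsection{Cavity fields and finite size order parameter equations}

Given $g\in\R^N$ and $R>0$, we call $(r,v,a)\in\R^N\times(0,\infty)^2$ a \emph{solution for} $(g,R)$ if
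\begin{equation}\label{sol}
g=r+as,\qquad r\cdot s=0,\qquad|r|^2=R,\qquad\text{where }s=\nabla f(vr).
\end{equation}
We then let $w$ minimise $L(vr+wy)$, take $\xi=vr+wy$ in the definitions above, and put $\tau=av$. This gives
\begin{equation}\label{sol2}
x_i+\tau(\rme^{x_i}-1)=vg_i+wy_i+h_i,\qquad \one\cdot s=y\cdot s=0,\qquad x\cdot s=\sum_{i<N}Q_i\Delta_i\le N.
\end{equation}
Thus $g$ plays the role of the cavity field $Z$, and $\tau$ that of $\tu^2$. Gordon's auxiliary problem is
\[
m(g,R)=\inf\{f(\xi):\ \xi\in\Gamma\},\qquad\Gamma=\{\xi:\ g\cdot\xi\ge\sqrt R\,|\xi|\},
\]
and its value is non-decreasing in $R$. Every solution has
\begin{equation}\label{opt}
f(vr)=m(g,R).
\end{equation}
Indeed $vr\in\Gamma$, and every $\xi\in\Gamma$ has $as\cdot\xi=(g-r)\cdot\xi\ge0$, so that $f(\xi)\ge f(vr)$ by convexity.

The estimator provides a solution. On $\A$ let $\hat r=G\hat\beta_\perp/\hat v$ and $\hat s=\nabla f(\hat v\hat r)$, so that $\hat r\cdot\hat s=0$. Let $\rho$ be an independent $\chi_{n+1}$ variable, and put
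\[
\hat a=\rho/|\hat s|,\qquad\hat\tau=\hat a\hat v,\qquad\hat g=\hat r+\hat a\hat s,\qquad\hat R=|\hat r|^2 .
\]

\begin{lemma}\label{Lcav}
Let $3\le p\le N-1$. Given $\A$, the variable $\hat R$ has the $\chi^2_{k+1}$ law. On $\A$ the pair $(\hat g,\hat R)$ has a density that is at most $\gamma_N(g)$ at $(g,R)$. Hence for every Borel set $B$,
\begin{equation}\label{transfer}
\Prob(\A,\ \hat g\in B)\le2k^{3/4}\gamma_N(B)+\Prob(|\chi^2_{k+1}-k|>k^{3/4}).
\end{equation}
\end{lemma}

The proof is in Appendix \ref{Acav}. So when $k\to\infty$, any property that fails with Gaussian probability $O(1/k)$ holds for $\hat g$ with probability tending to one.

\subsection{Bounds on the order parameters}

Let $\Pi_C$ denote projection onto a cone $C$, and write $P=\Pi_\M g$. For a level $b\ge2$ put
\[
\ell=(\log k)^2,\qquad\eta=\rme^{-b^2/2},\qquad\vartheta_i=(g_i+b)_-,\qquad\nu_0=\nabla f(0)/|\nabla f(0)|.
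\]
Let $\G(b)$ be the set of $g$ that satisfy the following conditions:
\begin{align}
&N/2\le|g|^2\le2N,\qquad|g\cdot\nu_0|\le\ell,\qquad|g\cdot y|+\max_i\Big|\sum_{j>i}g_j\Big|\le\ell\sqrt N,\label{G1}\\
&|P|\le\sqrt{\log N}+\ell,\qquad\sum_i|P_i|(1+|y_i|)\le\ell\sqrt N,\qquad\sum_i(|P_i|-1)_+\le\ell,\label{G2}\\
&\sum_{i\le j}\vartheta_i\le j\eta+\ell\ \text{ for all }j,\qquad|\vartheta|^2\le4(N\eta+\ell).\label{G3}
\end{align}
Appendix \ref{Atyp} shows that $\gamma_N(\G(b))=1-O(1/k)$.

The quantity that controls a solution is not $R$, but its excess over the part absorbed by the base hazard rate. We define this excess, and a scale, by
\[
X=R-|P|^2,\qquad\sigma=v\sqrt{X/N}.
\]
Since $s\cdot P\le0$ and $g\cdot P=|P|^2$, we have $r\cdot P\ge|P|^2$. Together with $g\cdot r=R$ this gives
\begin{equation}\label{excess}
|r-P|^2\le X,\qquad X+|r-P|^2=2(g-P)\cdot r.
\end{equation}

\begin{lemma}\label{Lbd}
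Let $g\in\G(b)$ and let $k$ be large. The constants below do not depend on $b$.

(i) $0\le|\Pi_{C_0}g|^2-|P|^2\le C\ell^2$. A solution for $(g,R)$ exists whenever $|P|^2+C\ell^2<R<N/2-\ell^2$.

(ii) Every solution with $X\ge\ell^2$ has $|x|_1\le2N$, $|w|+|h|_1/N\le C(1+\sigma)$, and
\begin{equation}\label{key}
\frac12\Big(1+\frac{|r-P|^2}X\Big)\le(b+5\sqrt b)\frac N{vX}+C\Big(1+\frac1\sigma\Big)\frac{\sqrt{N\eta}+\ell}{\sqrt X}+\frac{N\eta}X .
\end{equation}

(iii) If moreover $N\eta+\ell^2\le cX$ and $b=o(\sqrt N)$, then $\sigma\le Cb\sqrt{N/X}$ and $a\sqrt{N/X}\le C(1+\sigma)$.
\end{lemma}

The proof is in Appendix \ref{Abd}. The coefficient $1$ of $b$ in \eqref{key} is sharp, and it will fix the constants in \eqref{scaling}.

\subsection{The limit of Breslow's equation}

\begin{lemma}\label{Lbres}
Consider a sequence of vectors $\xi$ and scales $\sigma_N,c_N>0$ with
\[
c_N\to\infty,\qquad N/(c_N\sigma_N)\to\mu\in[0,\infty),\qquad|h|_1\le CN\sigma_N.
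\]
Suppose $h_{\lceil uN\rceil}/\sigma_N\to H(u)$ at the continuity points of a non-decreasing $H$. Suppose $Q_{\lfloor uN\rfloor}/c_N\to q(u)$ uniformly, with $q$ bounded and locally Lipschitz on $(0,1)$. Then $q\,\rmd H=\mu\,\rmd u$ on $(0,1)$. If $\mu>0$, then $q>0$, $H'=\mu/q$, and
\[
\frac1N\sum_{i<N}Q_i\Delta_i\to1,\qquad\frac1N\sum_{i<N}\log\frac{1+Q_i}{c_N}\to\int_0^1\log q\ >-\infty.
\]
\end{lemma}

\begin{proof}
The measures $\sum_i(\Delta_i/\sigma_N)\delta_{i/N}$ converge vaguely to $\rmd H$ on $(0,1)$. By \eqref{ident} we have $Q_i\Delta_i\le1\le(1+Q_i)\Delta_i$, and dividing by $c_N\sigma_N$ gives $q\,\rmd H=\mu\,\rmd u$.

Let $\mu>0$. Then $1/q$ is locally integrable, so the Lipschitz function $q$ has no zero in $(0,1)$. Hence $Q_i\to\infty$ uniformly away from the two ends, which gives the first limit.

For the second limit we need uniform integrability. The summands are bounded above, and their negative parts are at most $\log_+(c_N\Delta_i)$. With $u_i=\min(i,N-i)/N$ we have $N\sum_iu_i\Delta_i\le|h|_1$, so the numbers $u_ic_N\Delta_i$ have bounded mean. Thus $\log_+(c_N\Delta_i)\le\log_+(u_ic_N\Delta_i)+\log(1/u_i)$ is bounded in mean square.
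\end{proof}

We will often use the following consequence of Fubini's theorem. If $\av\Psi=0$, $\phi$ is monotone and $\Psi\phi(U)$ is integrable, then
\begin{equation}\label{fub}
\av{\Psi\phi(U)}=\int_0^1\av{\Psi\one_{U>u}}\,\rmd\phi(u).
\end{equation}
We also need the partial likelihood at the true parameters:
\begin{equation}\label{true}
N^{-1}L(Sy)-\log N\to c_S=\av{\log[F'(T)/\lambda_0(T)]}.
\end{equation}
To see this, note that $N^{-1}\sum_{j\ge uN}\rme^{Sy_j}$ converges uniformly to $\av{\rme^{SY}\one_{U>u}}$, which equals $F'(t)/\lambda_0(t)$ at $t=F^{-1}(u)$. By Jensen's inequality the logarithm of the $i$-th such sum is at least $\log u'-CS/\sqrt{u'}$, with $u'=(N-i+1)/N$. This gives uniform integrability.

\subsection{Probability that the subspace misses a cone}

We use three published facts.
\begin{itemize}
\item To each closed convex cone $C\subset\R^N$ belongs an integer random variable $V_C$, whose law is given by the conic intrinsic volumes. For $g\sim\gamma_N$, the variable $|\Pi_Cg|^2$ is distributed as $\chi^2_{V_C}$ \cite{MT}.
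\item If $C$ is not a subspace, then $\Prob(V_C\le k-1)\le\Prob(\col G\cap C=\{0\})\le\Prob(V_C\le k)$. This is the Crofton formula with interlacing \cite[(5.10) and Proposition 5.9]{ALMT}; see also \cite{GNP}.
\item $V_\M$ is distributed as the number of cycles of a random permutation of $N$ elements. Its mean is $\sum_{j\le N}1/j$, and $(V_\M-\log N)/\sqrt{\log N}$ converges in law to $Z$ \cite{ALMT,GKT}.
\end{itemize}
For $\alpha>-\infty$ we define the scale
\[
D=k-\log N\quad(\alpha=\infty),\qquad D=\sqrt{\log N}\quad(\alpha\text{ finite}).
\]
For large $N$ we have $\frac12\log N\le k$ and $D\le k\le2D^2$. In particular $\ell^2=o(D)$.

\begin{lemma}\label{Lcone}
Let $K_N$ be closed convex cones that are not subspaces. Suppose that for some $\lambda\ge0$ we have $|\Pi_{K_N}g|^2=|P|^2+\lambda D+o_\Prob(D)$ under $\gamma_N$. If $\alpha$ is finite, then $\Prob(\col G\cap K_N=\{0\})\to\Phi(\alpha-\lambda)$. If $\alpha=\infty$, the limit is $1$ for $\lambda<1$ and $0$ for $\lambda>1$.
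\end{lemma}

\begin{proof}
Write $V=V_{K_N}$. The variable $(|P|^2-\log N)/\sqrt{\log N}$ converges in law to $N(0,3)$.

If $\alpha=\infty$, then $\chi^2_V=\log N+\lambda D+o_\Prob(D)$. Hence $V=O_\Prob(\log N+D)$ and $\chi^2_V-V=o_\Prob(D)$. We then compare $V$ with $k=\log N+D$.

If $\alpha$ is finite, then $(\chi_V^2-\log N)/D$ converges to $N(\lambda,3)$, so $V/\log N\to1$ in probability. Conditionally on $V$, the variable $(\chi^2_V-V)/D$ therefore converges to $N(0,2)$. Dividing characteristic functions shows that $(V-\log N)/D$ converges to $N(\lambda,1)$, while $(k-\log N)/D\to\alpha$.
\end{proof}

By Lemma \ref{Lbd}(i) we may take $K_N=C_0$ and $\lambda=0$. With \eqref{events} this proves Theorem \ref{T1}(a) for $\alpha>-\infty$. The case $\alpha=-\infty$ follows because $\Prob(\A)$ is non-increasing in $p$.

\section{Analysis of the order parameter equations}

\subsection{Fixed ratios $\zeta<1$}\label{Sfixed}

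Given $(v,\tau,w,H)$, define random variables $x$, $s=\rme^x-1$ and $r=Z-as$, where $a=\tau/v$, by
\begin{equation}\label{xdef}
x+\tau(\rme^x-1)=vZ+wY+H(U).
\end{equation}
Appendix \ref{ARS} shows that with $\tau=\tu^2$ the equations \eqref{RS} are equivalent to
\begin{equation}\label{RS2}
\av s=\av{Ys}=\av{rs}=0,\qquad\av{r^2}=1-\zeta,\qquad H'q=1,\quad\text{where }q(u)=\av{s\one_{U>u}},
\end{equation}
and that there is at most one admissible solution.

\begin{proposition}\label{Pfixed}
For $\zeta\in(0,1)$ an admissible solution exists. If $p/N\to\zeta$, then $(\hat v,\hat\tau,\hat w,\hat\Lambda(t),\hat E)$ converges in probability to $(v,\tu^2,w,\Lambda(t),E)$.
\end{proposition}

\begin{proof}
Fix a large constant $b$. We have $\Prob(\A)\to1$. By Lemma \ref{Lcav} and Chebyshev's inequality, the following hold in probability: $\hat g\in\G(b)$; $\sum_i\hat g_i^4\le4N$; $\hat R/N\to1-\zeta$; and the empirical law of $(i/N,y_i,\hat g_i)$ converges to that of $(U,Y,Z)$. It suffices to treat deterministic sequences of solutions with these properties.

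Here $X/N\to1-\zeta$, so Lemma \ref{Lbd} bounds $v$, $a$, $|w|$ and $|h|_1/N$. From $s_i>-1$ and $\one\cdot s=0$ we get $|s|_1\le2N$. Hence
\[
\zeta N+o(N)=g\cdot as\le|g|_4\,|as|_1^{1/2}\,|as|^{1/2}\le CN\sqrt a ,
\]
so $a\ge c$ and $|s|^2\le CN$.

Along a subsequence $v$, $a$ and $w$ converge, and by Helly's theorem $h_{\lceil uN\rceil}\to H(u)$ with $H$ integrable. By \eqref{sol2} the empirical law of $(i/N,y_i,g_i,x_i,s_i,r_i)$ converges to that of the variables in \eqref{xdef}. The moment bounds give $\av s=\av{Ys}=0$, $a\av{Zs}=\zeta$ and $\av{Zr}=1-\zeta$, as well as $Q_{\lfloor uN\rfloor}/N\to q(u)$ uniformly.

The limit of $v$ is positive, since otherwise $s$ would be independent of $Z$. Then $|s|\le|vZ+wY+H(U)|/\tau$ shows that $q$ is locally Lipschitz. Lemma \ref{Lbres}, with $c_N=N$ and $\sigma_N=1$, gives $H'q=1$ and $x\cdot s/N\to1$.

By Fatou's lemma $\av{xs}\le1$, $\av{r^2}\le1-\zeta$ and $a^2\av{s^2}\le\zeta$. Since $Z=r+as$, the last two bounds give $\av{rs}\ge0$. But $vr=x-H(U)-wY$, so \eqref{fub} gives $v\av{rs}=\av{xs}-1\le0$. Hence $\av{rs}=0$ and $\av{xs}=1$, and \eqref{RS2} holds. By uniqueness the whole sequence converges.

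Finally, the non-negative numbers $x_is_i$ are uniformly integrable, because their mean converges to $\av{xs}$. Since $0\le s_i-x_i\le x_is_i$, the mean of $s_i-x_i$ tends to $\av{s-x}=-\av{H(U)}$. By \eqref{ident}, \eqref{true} and Lemma \ref{Lbres}, $\hat E\to-\av{H(U)}+\int_0^1\log q-c_S=E$.
\end{proof}

\subsection{Solution in the critical regime}\label{Scrit}

Now let $k=o(N)$ and $\alpha>-\infty$, and put
\[
a_0=\sqrt{2\log(N/k)}\to\infty,\qquad b=a_0+\sqrt{a_0}.
\]
For large $N$ we have $k\le2a_0D$. Indeed, if $k\ge2\log N$ then $k\le2D$, and otherwise both $a_0$ and $D$ are at least $\sqrt{\log N}$. It follows that
\begin{equation}\label{small}
N\eta\le k\,\rme^{-a_0^{3/2}}=o(D),\qquad 2\log(N/D)\sim a_0^2 .
\end{equation}
Let $\G_*$ be the set of $g\in\G(b)$ that have at least $a_0k$ components below $-a_0+\sqrt{a_0}$. Under $\gamma_N$ the number of such components is binomial, with mean at least $cka_0^{-1}\exp(a_0^{3/2}-a_0/2)\ge2a_0k$. So $\gamma_N(\G_*)=1-O(1/k)$.

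\begin{proposition}\label{Pcrit}
Theorem \ref{T2}(a) holds. Put $q_*=1/H_*'$ and
\[
J_N(X)=N\Big[1+\log\frac{\sqrt{NX}}{a_0}+\int_0^1\log q_*\Big].
\]
For every sequence of solutions with $g\in\G_*$ and $X/D\to\lambda\in(0,\infty)$,
\[
a\sim a_0,\quad v\sim\frac{a_0N}X,\quad\frac w{\sqrt\tau}\to\omega_*,\quad\frac{h_{\lceil uN\rceil}}{\sqrt\tau}\to H_*(u),\quad f(vr)=J_N(X)+o(N),
\]
with locally uniform convergence in $u\in(0,1)$.
\end{proposition}

\begin{proof}
\emph{Scales.} Since $s_i>-1$, we have $r_i<g_i+a$. If $a\le a_0-\sqrt{a_0}-1$, then at least $a_0k$ components of $r$ would lie below $-1$. This contradicts $R=|P|^2+X\le Ck$. So
\begin{equation}\label{alow}
\limsup a_0/a\le1 .
\end{equation}
Lemma \ref{Lbd}(iii) applies by \eqref{small}. It shows that $\sigma\to\infty$, that $\sigma=o(N)$, and that
\[
\mu_N=\frac{a\sqrt{N/X}}\sigma=\frac{aN}{vX}=\frac\tau{\sigma^2}
\]
is bounded. Hence $c_N=\sqrt{NX}/a=N/(\mu_N\sigma)\to\infty$. By Lemma \ref{Lbd}(ii) and Helly's theorem we can pass to a subsequence along which
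\[
\mu_N\to\mu,\qquad a_0/a\to\theta\le1,\qquad w/\sigma\to\omega,\qquad h_{\lceil uN\rceil}/\sigma\to H(u).
\]

\emph{The limiting profile.} Put
\[
\psi=\sqrt{N/X}\,(P-r)=\frac{h+wy}\sigma-\frac x\sigma+\sqrt{N/X}\,P .
\]
By \eqref{excess}, $|\psi|^2/N=|r-P|^2/X\le1$. The last two terms in $\psi$ have $1$-norm at most $N(2/\sigma+\ell/\sqrt X)=o(N)$. So the empirical law of $(i/N,y_i,\psi_i)$ converges to that of $(U,Y,\Psi)$, with $\Psi=H(U)+\omega Y$. Fatou's lemma gives
\begin{equation}\label{fatou}
\av{\Psi^2}\le\liminf|r-P|^2/X\le1 .
\end{equation}
Next we write $as=(g-P)+\sqrt{X/N}\,\psi$. By \eqref{G1} and \eqref{G2}, the tail sums of $g-P$ and its inner product with $y$ are $O(\ell\sqrt N)=o(\sqrt{NX})$. The mean square bound on $\psi$ therefore gives
\[
Q_{\lfloor uN\rfloor}/c_N\to q(u)=\av{\Psi\one_{U>u}}\ \text{ uniformly},\qquad\av\Psi=\av{Y\Psi}=0 .
\]
The function $q$ is locally Lipschitz, because $H(u)$ and $\av{Y|U=u}$ are locally bounded. Lemma \ref{Lbres} gives $q\,\rmd H=\mu\,\rmd u$. Hence $\av{\Psi^2}=\av{\Psi H(U)}=\mu$ by \eqref{fub}, and $\mu\le1$.

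\emph{The constants.} We take the limit in \eqref{key}. The error terms vanish by \eqref{small}, and $(b+5\sqrt b)N/(vX)\to\theta\mu$. With \eqref{fatou} we obtain
\[
1+\mu\le2\theta\mu,\qquad\theta\le1,\qquad\mu\le1 .
\]
This forces $\mu=\theta=1$. Thus $a\sim a_0$, $v\sim a_0N/X$ and $\sigma\sim\sqrt\tau$, and $(H,\omega)$ solves \eqref{crit}. Sequences of the kind considered exist by Lemma \ref{Lbd}(i), so \eqref{crit} has a solution.

\emph{Uniqueness.} For two solutions of \eqref{crit}, with $q_j=1/H_j'$, the identity \eqref{fub} gives
\[
\av{(\Psi_1-\Psi_2)^2}=\av{(\Psi_1-\Psi_2)(H_1(U)-H_2(U))}=\int_0^1(q_1-q_2)\Big(\frac1{q_1}-\frac1{q_2}\Big)\le0 .
\]
Since $Y$ is not a function of $U$, the two solutions coincide. So the whole sequence converges. The convergence is locally uniform because $h$ is monotone and $H_*$ is continuous.

\emph{The value.} We have $0\le x_is_i-(s_i-x_i)=(1+s_i)\log(1+s_i)-s_i\le s_i^2$, and $|s|^2\le2N/a^2=o(N)$. By \eqref{sol2} and Lemma \ref{Lbres}, $\sum_i(s_i-x_i)=N+o(N)$. Substituting this and the last limit of Lemma \ref{Lbres} into \eqref{ident} gives $f(vr)=J_N(X)+o(N)$.
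\end{proof}

\subsection{The distance to the transition}

We stay in the regime of Section \ref{Scrit}. By Lemma \ref{Lbd}(i), \eqref{opt} and Proposition \ref{Pcrit}, for each $\lambda>0$,
\begin{equation}\label{mval}
m(g,|P|^2+\lambda D)=J_N(\lambda D)+o(N)\quad\text{uniformly in }g\in\G_* .
\end{equation}
Note that $J_N(\lambda'D)-J_N(\lambda D)=\frac N2\log(\lambda'/\lambda)$. Since $0<m\le f(0)$, the level $J=J_N(\lambda D)$ lies in $(0,f(0))$ for large $N$.

Recall that $|\Pi_Cg|=\max\{g\cdot\xi:\xi\in C,\,|\xi|\le1\}$. So $m(g,R)<J$ implies $|\Pi_{C_J}g|^2\ge R$. Conversely, $m(g,R)>J$ and $|\Pi_{C_0}g|^2<R$ together imply $|\Pi_{C_J}g|^2<R$. Applying \eqref{mval} on either side of $\lambda$ gives
\[
|\Pi_{C_J}g|^2=|P|^2+\lambda D+o(D)\qquad(g\in\G_*).
\]
Define $\hat D$ on $\A$ by $\hat J=J_N(\hat D)$. By \eqref{events}, Lemma \ref{Lcone} now gives the limit of $\Prob(\A,\ \hat D>\lambda D)$ for $\lambda>0$. If $\alpha=\infty$, we find that $\hat D/D\to1$ in probability. If $\alpha$ is finite the limit is $\Phi(\alpha-\lambda)$, so that given $\A$ the variable
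\begin{equation}\label{ZN}
Z_N=\alpha_N-\hat D/\sqrt{\log N}
\end{equation}
converges in law to $Z$ conditioned on $Z<\alpha$.

In both cases $\hat D/D\in[\delta,1/\delta]$ with conditional probability close to one, if $\delta$ is small. By \eqref{transfer} we may also assume $\hat g\in\G_*$. We have $\hat J=m(\hat g,\hat R)$, and $m$ is monotone in $R$. So \eqref{mval} places $\hat X=\hat R-|\Pi_\M\hat g|^2$ in $[\delta D/2,\,2D/\delta]$. Proposition \ref{Pcrit} then applies to the estimator, and its last statement gives $\hat X/\hat D\to1$.

With $\hat\epsilon=\hat D/N$, and using \eqref{true} and \eqref{small}, we conclude that in conditional probability
\begin{equation}\label{est}
\begin{gathered}
\hat v\sim\frac{\sqrt{2\log(1/\hat\epsilon)}}{\hat\epsilon},\qquad
\hat\tau\sim\frac{2\log(1/\hat\epsilon)}{\hat\epsilon},\qquad
\frac{\hat w}{\sqrt{\hat\tau}}\to\omega_*,\\
\frac{\log\hat\Lambda(t)}{\sqrt{\hat\tau}}\to H_*(F(t)),\qquad
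\hat E+\tfrac12\log\hat\tau\to1+\int_0^1\log q_*-c_S=e_* .
\end{gathered}
\end{equation}

\subsection{Matching the two regimes}

Let $\zeta_j\to\zeta\in(0,1]$, with $\zeta_j<1$, and fix $t$. By Proposition \ref{Pfixed} we can choose an increasing sequence $N_j$ with $(1-\zeta_j)N_j\ge j\log N_j$ and the following property. For $p_j=\lfloor\zeta_jN_j\rfloor$, the vector $(\hat v,\hat\tau,\hat w,\log\hat\Lambda(t),\hat E)$ is within $1/j$ of its RS value at $\zeta_j$, with probability at least $1-1/j$.

If $\zeta<1$, Proposition \ref{Pfixed} applied along $(N_j,p_j)$ shows that the RS solution is continuous at $\zeta$. If $\zeta=1$, this sequence has $\alpha=\infty$ and $\hat\epsilon\sim1-\zeta_j$. Then \eqref{est} gives \eqref{scaling}, which proves Theorem \ref{T2}(b). Part (c) of that theorem is proved in Appendix \ref{Aslope}.

For Theorem \ref{T1}(b,c) we may pass to a subsequence on which $p/N\to\zeta\in(0,1]$. If $\zeta<1$, then $\alpha=\infty$, and \eqref{main} follows from Proposition \ref{Pfixed} and continuity. If $\zeta=1$, then $1-\zeta_N\sim\hat\epsilon$, with equality when $\alpha$ is finite and $Z_N$ is given by \eqref{ZN}. Comparing \eqref{est} with \eqref{scaling} gives \eqref{main}. This completes the proof of Theorem \ref{T1}.

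\section{Applications}

\emph{Growth of the estimator.} Let $N-p=o(N)$ and $\alpha=\infty$, and put $d=N-p-\log N$. Then in probability
\begin{equation}
\hat v\sim\frac Nd\sqrt{2\log\frac Nd},\qquad
\frac{\hat w}S\sim\kappa_*(S)\sqrt{\frac{2N}d\log\frac Nd},\qquad
\hat E=-\frac12\log\Big(\frac{2N}d\log\frac Nd\Big)+e_*+o(1).
\end{equation}

\emph{Range of the uncorrected theory.} The RS equations at $\zeta=p/N$ give the correct leading order when $N-p\gg\log N$, and this condition cannot be relaxed. If $N-p\sim c\log N$ with $c>1$, then $\hat v/v(p/N)\to c/(c-1)$ and $\hat w/w(p/N)\to\sqrt{c/(c-1)}$. If $c<1$, the estimator exists with probability tending to zero.

\emph{Limit laws in the window.} For finite $\alpha$ and given $\A$, we have the joint convergence in law
\begin{equation}
\Big(\frac{\hat v}N,\ \frac{\hat w}{N^{1/2}(\log N)^{1/4}}\Big)\ \Longrightarrow\ \Big(\frac{\sqrt2}{\alpha-Z},\ \omega_*\sqrt{\frac2{\alpha-Z}}\Big),\qquad Z\text{ conditioned on }Z<\alpha .
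\end{equation}
The inflation factor thus varies between data sets by an amount of its own order.

\emph{The limit $\zeta\to1$ of the RS equations.} Appendix C of \cite{CBPP} adopts the ansatz that $\tu$ is of order $\epsilon^{-1/2}$ and that $v,w=O(\log(1/\epsilon))$. By \eqref{scaling} none of these three rates is correct. The prediction made there that $\Lambda$ degenerates into a step is correct. The step sits at the time where $H_*(F(t))=0$, and $H_*$ describes how it forms.

\emph{Dependence on the association strength.} The variational approximation of \cite{CBPP} suggested that $w/S$ is independent of $S$. This is not an exact property of Cox regression. By Theorem \ref{T2}(c) there are $S_1,S_2$ with $\kappa_*(S_1)>\kappa_*(S_2)$, and their inflation factors then differ for every fixed $\zeta$ close enough to $1$. The two limits of $\kappa_*$ are approximately $0.90$ and $0.78$. The leading order of $v$, by contrast, does not depend on $S$.

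\section{Discussion}

We have shown that one set of RS equations describes uncensored Cox regression from fixed ratios $p/N$ through the whole window in which the estimator ceases to exist. The only change needed is to count the base hazard rate as $\log N+Z_N\sqrt{\log N}$ extra covariates. This is the effective dimension of the cone of monotone vectors. It is negligible at fixed $\zeta$, but it sets the location and width of the transition and makes the order parameters random there.

Our results are asymptotic. The small parameters in the proof include $1/a_0$ and $(\log k)^2/\sqrt D$, so convergence may be slow, and we have not tested the formulae numerically. The proof uses Gaussian covariates, a fixed $S$, and the absence of censoring. Censoring enlarges the cone $\M$ and moves the transition, so its critical behaviour needs a separate analysis. It would also be interesting to follow the transition when $S$ grows with $N$, where the simulations of \cite{CBPP} show large sample-to-sample variations.

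\begin{thebibliography}{99}\small
\bibitem{Cox} Cox D R 1972 \emph{J. R. Stat. Soc. B} \textbf{34} 187
\bibitem{Breslow} Breslow N E 1972 \emph{J. R. Stat. Soc. B} \textbf{34} 216
\bibitem{CBPP} Coolen A C C, Barrett J E, Paga P and Perez-Vicente C J 2017 Replica analysis of overfitting in regression models for time-to-event data \emph{J. Phys. A} \textbf{50} 375001
\bibitem{SC} Sheikh M and Coolen A C C 2019 Analysis of overfitting in the regularized Cox model, arXiv:1904.06632
\bibitem{MC} Massa E and Coolen A C C 2024 Observable asymptotics of regularized Cox regression models with standard Gaussian designs, arXiv:2405.13690
\bibitem{MMC} Massa E, Mozeika A and Coolen A C C 2024 \emph{J. Phys. A} \textbf{57} 125003
\bibitem{ZZY} Zhang X, Zhou H and Ye H 2022 A modern theory for high-dimensional Cox regression models, arXiv:2204.01161
\bibitem{Gordon} Gordon Y 1988 On Milman's inequality and random subspaces which escape through a mesh in $\R^n$ \emph{Lecture Notes in Math.} \textbf{1317} 84
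\bibitem{TOH} Thrampoulidis C, Oymak S and Hassibi B 2015 Regularized linear regression: a precise analysis of the estimation error \emph{Proc. COLT}
\bibitem{Massa} Massa E 2025 Proportional asymptotics of piecewise exponential proportional hazards models, arXiv:2501.18995
\bibitem{CS} Cand\`es E J and Sur P 2020 \emph{Ann. Statist.} \textbf{48} 27
\bibitem{SuC} Sur P and Cand\`es E J 2019 \emph{Proc. Natl Acad. Sci. USA} \textbf{116} 14516
\bibitem{Cover} Cover T M 1967 The number of linearly inducible orderings of points in $d$-space \emph{SIAM J. Appl. Math.} \textbf{15} 434
\bibitem{KVZ} Kabluchko Z, Vysotsky V and Zaporozhets D 2017 Convex hulls of random walks, hyperplane arrangements, and Weyl chambers \emph{Geom. Funct. Anal.} \textbf{27} 880
\bibitem{GKT} Godland T, Kabluchko Z and Th\"ale C 2021 Random cones in high dimensions II: Weyl cones, arXiv:2106.07244; Godland T and Kabluchko Z 2020 Conic intrinsic volumes of Weyl chambers, arXiv:2005.06205
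\bibitem{AMS} Asgari K, Montanari A and Saeed B 2025 Local minima of the empirical risk in high dimension, arXiv:2502.01953
\bibitem{Glasauer} Glasauer S 1995 \emph{Integralgeometrie konvexer K\"orper im sph\"arischen Raum}, PhD thesis, Freiburg
\bibitem{ALMT} Amelunxen D, Lotz M, McCoy M B and Tropp J A 2014 Living on the edge \emph{Inf. Inference} \textbf{3} 224
\bibitem{MT} McCoy M B and Tropp J A 2014 From Steiner formulas for cones to concentration of intrinsic volumes \emph{Discrete Comput. Geom.} \textbf{51} 926
\bibitem{GNP} Goldstein L, Nourdin I and Peccati G 2014 Gaussian phase transitions and conic intrinsic volumes, arXiv:1411.6265
\bibitem{BoxCox} Box G E P and Cox D R 1964 \emph{J. R. Stat. Soc. B} \textbf{26} 211
\bibitem{Rock} Rockafellar R T 1970 \emph{Convex Analysis} (Princeton University Press)
\bibitem{BCSS} Blum L, Cucker F, Shub M and Smale S 1998 \emph{Complexity and Real Computation} (Springer)
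\bibitem{RWD} Robertson T, Wright F T and Dykstra R L 1988 \emph{Order Restricted Statistical Inference} (Wiley)
\bibitem{Sampford} Sampford M R 1953 \emph{Ann. Math. Statist.} \textbf{24} 130
\end{thebibliography}

\appendix

\section{Density of the cavity fields}\label{Acav}

Here we prove Lemma \ref{Lcav}. Let $\Omega=\{r\notin C_0:\ \nabla f(0)\cdot r<0\}$. For $r$ in this open cone, $v\mapsto f(vr)$ has a unique minimiser $v(r)>0$, which is smooth in $r$ by the implicit function theorem. The function $\bar f(r)=f(v(r)r)$ is homogeneous of degree zero.

Write $s$ and $B$ for the gradient and Hessian of $f$ at $v(r)r$, and put $\nu=s/|s|$. Then $r\cdot s=0$ and $\nabla\bar f=vs\ne0$. As a quadratic form on $\nu^\perp$,
\[
\nabla^2\bar f=v^2\Big(B-\frac{Brr^{\top}B}{r^{\top}Br}\Big)\succeq0 .
\]
Let $K(r)$ be this form divided by $|\nabla\bar f|$. It is homogeneous of degree $-1$ in $r$.

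Since $p\le N-1$, almost surely $\col G$ meets $\operatorname{span}(\one,y)$ only at $0$. A unit vector $e\in\R^n$ with $Ge\in\Omega$ is a critical point of $e\mapsto\bar f(Ge)$ exactly when $G^\top s=0$, that is, when $v(Ge)e$ minimises $f(G\,\cdot)$. So on $\A$ there is exactly one critical point, with $Ge=\hat r$, and off $\A$ there is none.

The pairs $(G,e)$ with $e$ critical form a smooth manifold, because $\nabla\bar f\ne0$ makes the defining equations regular in $G$. We may therefore count critical points by the Kac--Rice formula, in the form given by the coarea formula on this manifold \cite[Section 13.2]{BCSS}. By rotation invariance we take $e$ to be the first basis vector, and write $G=(r,G')$.

The gradient on the sphere is $G'^\top\nabla\bar f$. Given $r$, its density at $0$ is $(2\pi|\nabla\bar f|^2)^{-(n-1)/2}$. Given also that it vanishes, the columns of $G'$ are standard Gaussian in $\nu^\perp$, and the Hessian on the sphere is $G'^\top\nabla^2\bar f\,G'$. By the Cauchy--Binet formula its mean determinant is $(n-1)!\,|\nabla\bar f|^{n-1}\mathsf e_{n-1}(K)$, where $\mathsf e_j$ is the $j$-th elementary symmetric function of the eigenvalues. So on $\A$ the vector $\hat r$ has density
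\[
I_n\,\gamma_N(r)\,\mathsf e_{n-1}(K(r))\,\one_\Omega(r),\qquad
I_n=\frac{|\mathbb S^{n-1}|\,(n-1)!}{(2\pi)^{(n-1)/2}}=2\int_0^\infty\rho^n\rme^{-\rho^2/2}\,\rmd\rho .
\]
The last equality is the duplication formula for the Gamma function. By homogeneity, the radial part of this density is proportional to $|r|^{N-n}\rme^{-|r|^2/2}$, which gives the $\chi^2_{k+1}$ law of $\hat R$.

With $g=r+\rho\nu$ we have $|g|^2=|r|^2+\rho^2$. Hence the joint density of $(\hat r,\rho)$ is
\[
2\rho\,\gamma_N(g)\,\mathsf e_{n-1}(\rho K)\le2\rho\,\gamma_N(g)\det(I+\rho K).
\]
The derivative of $r\mapsto\nu$ has range in $\nu^\perp$ and restricts there to $K$. Since $R=|g|^2-\rho^2$, the map $(r,\rho)\mapsto(g,R)$ therefore has Jacobian $2\rho\det(I+\rho K)$ in absolute value.

This map is injective. Suppose $(r,\rho)$ and $(r',\rho')$ have the same image, with $\bar f(r')\le\bar f(r)$. Convexity of $f$ gives $\nu(r)\cdot r'\le0$, so $R=g\cdot r'\le r\cdot r'$. As $|r|^2=|r'|^2=R$, this forces $r'=r$ and $\rho'=\rho$. A change of variables now bounds the density of $(\hat g,\hat R)$ by $\gamma_N(g)$. Integrating over $B\times[k-k^{3/4},k+k^{3/4}]$ gives \eqref{transfer}.

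\section{Typical Gaussian vectors}\label{Atyp}

We show that each of \eqref{G1}--\eqref{G3} fails with $\gamma_N$-probability $O(1/k)$. For \eqref{G1} this follows from Chebyshev's inequality, Gaussian tail bounds and L\'evy's maximal inequality.

For \eqref{G2} we use two standard descriptions of $P$ \cite[Chapter 1]{RWD}. Its partial sums form the least concave majorant of those of $g$. Also, $P_i$ is the minimum over $j\le i$ of the maximum over $j'\ge i$ of the mean of $g_j,\dots,g_{j'}$.

The first description gives $\sum_i(P_i-1)_+=\max_j\sum_{i\le j}(g_i-1)$. This exceeds $\ell/2$ with probability at most $\rme^{-\ell}$, and the negative parts are handled symmetrically.

The second description, with Doob's inequality for reverse martingales, gives $\av{|P_i|}\le2i^{-1/2}+2(N+1-i)^{-1/2}$. By H\"older's inequality and $\sum_iy_i^4\le CN$, the sum $\sum_i|P_i|(1+|y_i|)$ then has mean at most $C\sqrt N$. It is $C\sqrt N$-Lipschitz in $g$. Likewise $|P|$ is $1$-Lipschitz, with $\av{|P|^2}\le1+\log N$. Gaussian concentration gives the two remaining bounds in \eqref{G2}.

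For \eqref{G3} we use $\Prob(\vartheta_i>x)\le\eta\,\rme^{-bx-x^2/2}$. For $b\ge2$ this gives $\av{\rme^{\vartheta_i}}\le1+\eta$ and $\av{\rme^{\vartheta_i^2/4}}\le1+\eta$. So $\exp(\sum_{i\le j}\vartheta_i-j\eta)$ is a supermartingale. The maximal inequality and Markov's inequality bound the two failure probabilities by $\rme^{-\ell}$.

\section{Derivation of the bounds on the order parameters}\label{Abd}

Here we prove Lemma \ref{Lbd}.

\emph{Part (i).} Let $r=\Pi_{C_0}g=m+wy$ with $m\in\M$, and put $X=|r|^2-|P|^2\ge0$. The vector $g-r$ is orthogonal to $r$ and polar to $\M$, so \eqref{excess} holds. Since $g-P$ is also polar to $\M$,
\[
X\le2|w|\,|(g-P)\cdot y|\le4|w|\ell\sqrt N .
\]
By \eqref{sep}, $c|w|N\le|r|_1\le\sqrt{NX}+\ell\sqrt N$. Hence $X\le C\ell(\sqrt X+\ell)$, and so $X\le C\ell^2$.

For $R$ in the stated range it follows that $\Gamma\cap C_0=\{0\}$. So $f$ attains its minimum over $\Gamma$ at some $\xi$. The component of $g$ orthogonal to $\nu_0$ has squared norm larger than $R$, so it is interior to $\Gamma$. Thus $\Gamma$ contains a direction of descent from $0$, and $\xi\neq0$.

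As $\nabla f\ne0$, the constraint is active at $\xi$. Its gradient is $g-r\ne0$, where now $r=\sqrt R\,\xi/|\xi|$. Hence $g-r=a\nabla f(\xi)$ for some $a>0$, and $(g-r)\cdot r=0$. This is \eqref{sol}.

\emph{Part (ii).} For all real $x$ we have $x(\rme^x-1)\ge x^2/(1+x_-)$, which is at least $|x|-1$. With $x\cdot s\le N$ this gives $|x|_1\le2N$. By \eqref{excess} and \eqref{G2}, $|r|_1\le2\sqrt{NX}$. We now apply \eqref{sep} to $-h-wy=vr-x$, where $-h\in\M$, and obtain $|w|+|h|_1/N\le C(1+\sigma)$.

Next, $|\xi|_\infty\le v(\sqrt X+1+\ell)+|w||y|\le C(1+\sigma)\sqrt N$. We also have $|h_1|\le|\xi|_\infty+\log N$ and $\xi_i+h_1\le x_i\le\log N$. Therefore
\begin{equation}\label{sup}
|h_1|+|x|_\infty\le C(1+\sigma)\sqrt N .
\end{equation}

We estimate $v(g-P)\cdot r=(g-P)\cdot(x-h-wy)$ term by term. First, $(g-P)\cdot(-h)\le0$. Second, by \eqref{G1}, \eqref{G2} and \eqref{sup},
\[
|w(g-P)\cdot y|\le C(1+\sigma)\ell\sqrt N,\qquad
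-P\cdot x\le|x|_1+\ell|x|_\infty\le2N+C(1+\sigma)\ell\sqrt N .
\]
It remains to bound $g\cdot x$. If $x_i\ge-b$, then $x_i^2\le(1+b)x_is_i$, so these indices contribute at most $\sqrt{2(1+b)}\,N$. If $x_i<-b$, then $|x_i|\le(1+1/b)x_is_i$ and $g_ix_i\le(b+\vartheta_i)|x_i|$. Hence
\[
g\cdot x\le(b+3\sqrt b)N+\vartheta\cdot x_- .
\]

For the last term we use $(x_i)_-\le v|r_i-P_i|+v|P_i|+|w||y_i|+(h_i)_-$. The first and third pieces contribute at most $C(1+\sigma)\sqrt N|\vartheta|$. By \eqref{G2}, \eqref{G3} and $v\ell\le\sigma\sqrt N$, the second contributes at most
\[
v(|\vartheta|_1+\ell|\vartheta|)\le vN\eta+\sigma\sqrt N(1+|\vartheta|).
\]
The sequence $(h_i)_-$ is non-negative and non-increasing. Summation by parts and \eqref{G3} therefore bound the contribution of the fourth piece by
\[
\eta|h|_1+\ell|h_1|\le C(1+\sigma)(N\eta+\ell\sqrt N).
\]
Using $|\vartheta|\le2\sqrt{N\eta}+2\sqrt\ell$ and $\eta\le1$, we arrive at
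\[
v(g-P)\cdot r\le(b+5\sqrt b)N+C(1+\sigma)\sqrt N\big(\sqrt{N\eta}+\ell\big)+vN\eta .
\]
Dividing by $vX=\sigma\sqrt{NX}$ and using \eqref{excess} gives \eqref{key}.

\emph{Part (iii).} If $\sigma\ge1$ and $c$ is small, the last two terms of \eqref{key} sum to at most $1/4$, so $\sigma\le4(b+5\sqrt b)\sqrt{N/X}$. Since $X\le2N$, we have $\sigma\le Cb\sqrt{N/X}=o(N)$ in every case.

Next, $aQ_i=\sum_{j>i}(g_j-r_j)\le3\sqrt{NX}$. So every increment $\Delta_i$ is at least $\log(1+a/(3\sqrt{NX}))$, and
\[
N\log\Big(1+\frac a{3\sqrt{NX}}\Big)\le\frac{C|h|_1}N\le C(1+\sigma)=o(N).
\]
The logarithm thus tends to zero, and $a\sqrt{N/X}\le C(1+\sigma)$ follows.

\section{Equivalent form and uniqueness of the RS solution}\label{ARS}

\emph{Equivalence.} Equation \eqref{xdef} says that $W=\tau\rme^x$, so $s=W/\tau-1$. Gaussian integration by parts gives $a\av{Zs}=\av{W/(1+W)}$. The first two equations of \eqref{RS} thus read $a^2\av{s^2}=a\av{Zs}=\zeta$, which is equivalent to $\av{rs}=0$ and $\av{r^2}=1-\zeta$. The third reads $\av{Ys}=0$. The fourth reads $1/H'=\tilde q$, where
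\[
\tilde q(u)=\av{\one_{U>u}\,\rme^{x+H(u)-H(U)}}.
\]

If $1/H'=\tilde q$, then $\tilde q'=H'\tilde q-\av{\rme^x|U=u}=-\av{s|U=u}$. By dominated convergence $\tilde q$ vanishes at both ends of $(0,1)$. Hence $\tilde q=q$ and $\av s=0$.

Conversely, suppose \eqref{RS2} holds. Then $(\rme^{-H}q)'=-\rme^{-H}\av{\rme^x|U=u}$, and integrating from $u$ to $1$ gives $q=\tilde q$. Also $q(u)=-\av{s\one_{U\le u}}\le u$, so $H(0+)=-\infty$.

\emph{Uniqueness.} Take two admissible solutions, labelled $1$ and $2$. Then $s_j$ and $r_j$ are square integrable and $x_j$ is integrable. We first check that $s_iH_j(U)$ is integrable.

Since $x_j\le s_j$, equation \eqref{xdef} shows that $H_j(U)_+$ is square integrable. Since $s_i>-1$, the product $(s_i)_-H_j(U)$ is integrable. Finally, $q_i\ge0$ and $\av{s_i}=0$ give $\av{(s_i)_+\one_{U\le u}}\le u$. By Tonelli's theorem,
\[
\av{(s_i)_+\,(H_j(\tfrac12)-H_j(U))_+}\le\int_0^{1/2}u\,\rmd H_j(u)<\infty .
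\]
This proves the claim, so \eqref{fub} applies.

Put $J_j=\av{\rme^{x_j}-1-x_j}-\int_0^1\log H_j'$. This is finite, because $q_j$ is bounded and $\min(u,1-u)H_j'(u)$ is integrable. We may assume $J_2\le J_1$. Convexity of $\rme^x$ and of $-\log$, together with \eqref{fub} and $x_j=v_jr_j+w_jY+H_j(U)$, gives
\[
0\ge J_2-J_1\ge\av{s_1(x_2-x_1)}-\int_0^1q_1(H_2'-H_1')=v_2\av{s_1r_2}=\frac{v_2}{a_1}\big(1-\zeta-\av{r_1r_2}\big)\ge0 .
\]
So equality holds throughout, and $r_1=r_2$, $x_1=x_2$ and $a_1=a_2$. Hence $(v_1-v_2)r_1$ is a function of $(U,Y)$. Averaging against $Z$ gives $v_1=v_2$. Since $Y$ is not a function of $U$, we also get $w_1=w_2$ and $H_1=H_2$.

\section{The critical slope}\label{Aslope}

Here we prove Theorem \ref{T2}(c). Write $H_*$ for the random variable $H_*(U)$. By \eqref{crit} and \eqref{fub},
\[
\av{\Psi_*^2}=1,\qquad\omega_*=-\av{YH_*},\qquad\av{H_*^2}=1+\omega_*^2 .
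\]
The variable $\Ex=\Lambda_0(T)\rme^{SY}$ is standard exponential and independent of $Y$. Its logarithm has variance $\pi^2/6$.

\emph{Upper bound.} Given $T$, the density of $Y$ is proportional to $\exp(-y^2/2+Sy-\Lambda_0(T)\rme^{Sy})$. Integrating its derivative gives $\av{Y|T}=S\av{1-\Ex|T}$. Hence
\begin{equation}\label{kap}
\kappa_*=\av{H_*(\Ex-1)}=\av{\Psi_*(\Ex-1)}\le1 .
\end{equation}

\emph{Lower bound.} Write $H_*=j(\log\Lambda_0(T))=j(\log\Ex-SY)$, with $j$ increasing and $C^1$. Gaussian integration by parts over $Y$ gives $\kappa_*=\av{j'}>0$. We apply \eqref{fub} with $\phi(U)=\log\Lambda_0(T)$, and then the Cauchy--Schwarz and Jensen inequalities:
\[
\frac\pi{\sqrt6}\ge\av{\Psi_*\log\Ex}=\av{\Psi_*\log\Lambda_0(T)}=\av{1/j'}\ge\frac1{\kappa_*}.
\]

\emph{The limit $S\to\infty$.} The variable $\Psi_*$ equals $\kappa_*\log\Ex$ plus a function of $T$. So $1\ge\kappa_*^2\av{\operatorname{Var}(\log\Ex|T)}$. The law of $(\log\Ex,\log\Ex-SY)$ is within total variation distance $O(1/S)$ of the product law of $(\log\Ex,-SY)$. Truncating $\log\Ex$, we see that $\av{\log\Ex|T}\to\av{\log\Ex}$ in mean square. The mean conditional variance therefore tends to $\pi^2/6$. With the lower bound this gives $\kappa_*\to\sqrt6/\pi$.

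\emph{The limit $S\to0$.} Here $\omega_*\to0$ by \eqref{kap}. For smooth $\phi$ with compactly supported derivative, \eqref{fub} gives $\av{\Psi_*\phi(H_*)}=\av{\phi'(H_*)}$. Every limit law of $H_*$ thus satisfies Stein's identity, and so is standard normal. As $u\mapsto H_*(u)$ is the quantile function of $H_*$, it converges locally uniformly to $\Phi^{-1}$. Also $U\to1-\rme^{-\Ex}$ almost surely. By \eqref{kap} and the bound on $\av{H_*^2}$,
\[
\kappa_*\to\av{\Phi^{-1}(1-\rme^{-\Ex})\,\Ex}=-\av{Z\log(1-\Phi(Z))}=\Big\langle\frac{\Phi'(Z)}{1-\Phi(Z)}\Big\rangle .
\]
The function $\Phi'/(1-\Phi)$ is convex \cite{Sampford}. So this limit is at least its value $\sqrt{2/\pi}$ at zero, which exceeds $\sqrt6/\pi$ because $2\pi>6$.

\end{document}
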